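# Shadow-score auctions with private reliability and screening contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal auctions in which each bidder privately knows a value and a reliability characteristic of any dimension. The value is additive and independent of reliability. The seller screens reliability through the winner's contract and must motivate a third-party executor. Suppose that values have exponential tails, that a seller facing one bidder would serve only values inside the tail, and that effort is strictly feasible. Then a quasi-linear second-score auction is optimal among all Bayesian mechanisms, for arbitrary compact sets of reliability types and contracts. Its scores solve a concave entropy program. For every non-exponential smooth distribution whose virtual value increases at a rate bounded away from zero, there is a two-bidder environment in which no dominant-strategy mechanism is optimal. With many symmetric bidders and finitely many reliability types, however, the loss from scoring vanishes under a tail condition met by the normal, lognormal, logistic, gamma, Weibull and Gumbel distributions.

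## 1 Introduction

A firm that bids for a concession usually knows more than the authority about how well it will perform. The authority can respond through the contract. It can ask for a performance guarantee, attach audits and fines, or let the firm choose among delivery standards. These instruments sort bidders by reliability. They also create rents and change who wins, so the contracts and the auction must be designed together.

Vaccari (2026) shows that when reliability is public and a third party must be motivated to execute the allocation, the optimal mechanism ranks bidders by *shadow scores*. He then asks how far this representation extends. His analysis of private reliability gives bidders preferences over winning and paying only, and reliability types with the same willingness to pay are bunched. If the contract can screen them, private information becomes multidimensional. A bidder can misreport value and reliability jointly, and the usual virtual-value argument no longer solves the problem.

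This paper determines when scoring remains optimal in that problem. Reliability may affect the winner, the seller and the executor in any continuous way. Types need not be ordered, and no single-crossing condition is imposed. The maintained restriction is that each bidder also has an additive private value, independent of reliability. In procurement, this is the negative of a fixed cost.

There are three main results. The first is an exact solution. Suppose that effort is strictly feasible and that values are exponential on a tail containing, with some margin, every value that a seller facing one bidder would serve. Then it is optimal to announce a menu of contracts, score each offer by its price net of a list price, and run a second-score auction (Theorem 1). Given the shadow price of the executor's constraint, each menu solves a concave program that does not involve the other bidders.

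Second, this conclusion characterizes the exponential distribution among smooth distributions with uniformly increasing virtual values. For any other such distribution, two reliability types, two contracts and one rival suffice to make every dominant-strategy mechanism suboptimal (Theorem 2).

Third, the exponential solution governs large auctions. Suppose that bidders are symmetric, reliability types are finite, effort is uniformly strictly feasible, and values have an unbounded tail whose hazard rate changes slowly. Then the optimal payoff equals second-price revenue plus the value of a normalized version of the same program, up to a vanishing error. A second-score auction attains this payoff (Theorem 3).

The first result rests on a consequence of memorylessness. Among bidders whose score exceeds a given level, the mix of reliability types does not depend on the level. The incentive constraints of any mechanism can therefore be averaged across levels. The average is a feasible perturbation of the menu, and an optimal menu cannot gain from it.

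Section 2 describes the model. Section 3 derives the optimal auction and applies it to performance guarantees. Section 4 gives the converse, Section 5 treats large auctions, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The executor's constraint and its shadow price come from Vaccari (2026), who builds on Myerson (1981). Second-score auctions are due to Che (1993), whose bidders have one-dimensional types. Asker and Cantillon (2008) analyze quasi-linear scoring with multidimensional types. Asker and Cantillon (2010) solve a model with two binary cost parameters and find that scoring can fall short of the optimum. Zheng (2000) proves optimality of a scoring rule in a class of multidimensional environments, under a hazard-rate condition on a statistic of the type. Here the distribution of reliability is unrestricted, and the seller cares about reliability directly.

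That concern is the subject of Manelli and Vincent (1995) and Lopomo, Persico and Villa (2023), who study one-dimensional types without screening contracts. With private success probabilities, Porter et al. (2002) use contingent payments to obtain efficiency. Chen, Xu and Whinston (2010) design quasi-linear scoring rules over a price and a failure penalty. Theorem 1 compares such rules with all mechanisms.

Alaei et al. (2013) show that Myerson's reduction extends to multidimensional bidders who are *revenue linear*, and verify this for uniformly distributed unit-demand values. Proposition 1 establishes a property of this kind for arbitrary contracts and seller payoffs. Bayesian and dominant-strategy implementation are equivalent with one-dimensional independent private values (Manelli and Vincent, 2010; Gershkov et al., 2013). With several goods they are not, even for uniform values (Yin, 2026). Theorem 2 locates this boundary for one object with screening contracts.

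The one-bidder problem is screening with random participation (Armstrong and Vickers, 2001; Rochet and Stole, 2002). Using sale probabilities as choice variables is standard (Bulow and Roberts, 1989). The additional observation here is that all incentive constraints become convex in these variables. Once lotteries over contracts are allowed, this needs no curvature condition of the kind in Figalli, Kim and McCann (2011).

## 2 Environment

A seller offers one object to $n$ risk-neutral bidders. Bidder $i$ privately observes a value $v_i\sim F_i$, with $\mathbb E|v_i|<\infty$, and a reliability type $a_i\sim K_i$. The distribution $K_i$ has full support on a compact metric space $A_i$. All $2n$ variables are independent.

The winner receives a contract $c$ from a compact metric space $C_i$. If she pays $p$ and the executor exerts effort, then

- she obtains $v_i+u_i(c,a_i)-p$;
- the seller obtains $p+g_i(c,a_i)$, net of the executor's bonus;
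- effort raises the executor's expected bonus by $d_i(c,a_i)$.

The functions $u_i,g_i,d_i$ are continuous. Losers care only about their payments. Since $u_i$ is arbitrary, willingness to pay can be correlated with reliability.

A *mechanism* maps reports measurably into integrable payments and a lottery over winners, contracts and no sale. All mechanisms are required to be Bayesian incentive compatible and interim individually rational. Let $\Pi$ be the seller's expected payoff. Let $I$ be the expectation of the winner's $d_i$, counting zero when there is no sale. The executor chooses effort before the auction, at cost $\psi$, so a mechanism *induces effort* if $I\ge\psi$. The seller maximizes $\Pi$ subject to this constraint.

Effort is *strictly feasible* if some mechanism has $I>\psi$. In that case, with the supremum taken over all mechanisms and

$$\Phi(\lambda)=\sup\,(\Pi+\lambda I),$$

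the convex function $\Phi(\lambda)-\lambda\psi$ has a minimizer $\lambda^*$ on $[0,\infty)$. This is the shadow price of the executor's constraint.

Drop the bidder index, fix $\lambda$, and define

$$W=u+g+\lambda d,\qquad \omega=\max_{c,a,a'}|u(c,a)-u(c,a')|,\qquad D=1-F.$$

For a measure $z$ on $C$, write $W(z,a)=\int W(c,a)\,z(dc)$, and similarly for $u$ and $d$. Put $u_{aa'}(z)=u(z,a)-u(z,a')$.

A mechanism gives each bidder an interim *schedule* $(z,U)$. Here $z(v,a)$ is the measure over contracts with which she wins, its mass $X(v,a)\le1$ is her winning probability, and $U(v,a)\ge0$ is her utility. Incentive compatibility reads

$$U(v,a)\ge U(v',a')+(v-v')X(v',a')+u_{aa'}(z(v',a')).\tag{1}$$

Thus $U(\cdot,a)$ is convex with subgradient $X(\cdot,a)$. Schedules are taken to be defined for all real $v$. This is without loss, since types outside the support can choose from the closure of the offered options or abstain. The bidder contributes $\mathbb E\,G$ to $\Pi+\lambda I$, where

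$$G(v,a)=vX(v,a)+W(z(v,a),a)-U(v,a).$$

## 3 Private reliability and shadow scores

### 3.1 Posted menus

A *posted menu* $(h,q)$ assigns to each $a$ a lottery $q(a)$ over contracts, at list price $u(q(a),a)-h(a)$, such that

$$h(a)\ge h(a')+u_{aa'}(q(a'))\quad\text{for all }a,a'.\tag{2}$$

Every item delivers the object with certainty. Type $(v,a)$ prefers $q(a)$, and accepts it when her *score* $S=v+h(a)$ is nonnegative. The seller's shadow payoff from that sale is $\pi(a)=W(q(a),a)-h(a)$.

If values are exponential with rate $\beta$, the acceptance probability is proportional to $y(a)=e^{\beta h(a)}$. This suggests working with the measures $\zeta(a)=y(a)q(a)$. Let $\mathcal C_\beta$ be the set of measurable maps $\zeta$ from $A$ to finite nonnegative measures on $C$, with masses $y(a)$, that satisfy

$$e^{-\beta\delta}y(a)\ge(1-\beta\delta)\,y(a')+\beta\,u_{aa'}(\zeta(a'))\quad\text{for all }a,a'\text{ and }|\delta|\le\omega.\tag{3}$$

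These inequalities are linear, so $\mathcal C_\beta$ is a convex cone. Consider the concave program

$$\max_{\zeta\in\mathcal C_\beta}\ J(\zeta),\qquad J(\zeta)=\int\Big[W(\zeta(a),a)-\frac1\beta\,y(a)\log y(a)\Big]dK(a).\tag{P}$$

**Lemma 1.** *The formula $\zeta=e^{\beta h}q$ is a bijection between posted menus and nonzero elements of $\mathcal C_\beta$, and $J(\zeta)=\int y\pi\,dK$. Program (P) has a solution. All solutions are nonzero, have the same $h$, and satisfy*

$$\int y\,(\pi-1/\beta)\,dK=0.\tag{4}$$

If $g+\lambda d$ does not depend on $a$, the solution offers efficient contracts at markup $1/\beta$. This is the familiar cost-plus-fixed-fee outcome under random participation. When the seller cares about reliability, that outcome may violate (2). Program (P) then determines which types are pooled and which contracts are distorted.

### 3.2 The optimal auction

**Assumption 1.** *For each bidder there are $t\in\mathbb R$ and $\beta,\kappa>0$ such that $D(v)=\kappa e^{-\beta v}$ for $v\ge t$.*

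The parameters may differ across bidders, and the distribution below $t$ is arbitrary.

A bidder satisfies *exclusion at $\lambda$* if some schedule that maximizes $\mathbb E\,G$ has $U(t',a)=0$ for all $a$, for some $t'>t$. In words, a seller facing this bidder alone would trade only inside the exponential tail. This is the analogue of an interior reserve price. It holds whenever the tail begins far enough below the break-even value.

**Lemma 2.** *Let $\rho=\omega+\max W-\min W$. Under Assumption 1, exclusion holds at $\lambda$, and at all nearby multipliers, if*

$$t+\max W<-2\rho(1+\beta\rho).$$

The next result is the main step. It shows that the score from (P) bounds the seller's payoff under every schedule, just as a virtual value does.

**Proposition 1.** *Suppose that Assumption 1 and exclusion at $\lambda$ hold. Let $(h,q)$ solve (P), and let $S=v+h(a)$. Every schedule satisfies*

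$$\mathbb E\,G\le\mathbb E\big[\max\{S,0\}\,X\big].\tag{5}$$

*Equality holds when $(h,q)$ is posted with all prices raised by any $M\ge0$.*

In a *second-score auction*, each bidder has a posted menu. She selects an item and offers a price, and her score is that price less the list price. The highest nonnegative score wins, with ties broken by a fixed order. The winner receives her item and pays its list price plus $M_i$, the larger of zero and the best rival score. Selecting $q_i(a_i)$ and offering her full willingness to pay is a dominant strategy. It yields the score $S_i=v_i+h_i(a_i)$.

**Theorem 1.** *Suppose that Assumption 1 holds, that effort is strictly feasible, and that every bidder satisfies exclusion at all $\lambda\ge0$ near $\lambda^*$. Then some second-score auction, whose menus solve (P) at $\lambda^*$, induces effort and is optimal among all effort-inducing mechanisms. The seller's payoff is*

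$$\mathbb E\max\{0,\ v_1+h_1(a_1),\dots,v_n+h_n(a_n)\}-\lambda^*\psi.$$

The seller could ration the object, make the contract depend on the reported value, or make it depend on losing bids. Under these hypotheses, none of these instruments helps. Competition affects the menus only through $\lambda^*$.

### 3.3 Performance guarantees

Add a guarantee to the execution technology of Vaccari (2026). Type $a$ succeeds under effort with probability $\sigma(a)$, of which $\Delta(a)$ is due to effort, and gives the seller execution payoff $\hat g(a)$. A contract specifies a success bonus $b\in[0,B]$ for the executor and damages $w\in[0,\bar w]$ paid by the winner after failure. Thus

$$u=-w(1-\sigma),\qquad g=\hat g+w(1-\sigma)-\sigma b,\qquad d=\Delta b.$$

With public reliability, the shadow score on the tail is $v-1/\beta+k(a)$, where

$$k(a)=\hat g(a)+B\max\{\lambda\Delta(a)-\sigma(a),0\}.$$

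**Corollary 1.** *Under the hypotheses of Theorem 1, and with $\lambda=\lambda^*$, the optimal score is $v-1/\beta+\eta(\sigma(a))$, where $\eta$ maximizes*

$$\mathbb E\big[e^{\beta\eta(\sigma)}\,(k-\eta(\sigma)+1/\beta)\big]$$

*over convex functions on $[0,1]$ with slopes in $[0,\bar w]$. The winner's damages are a subgradient of $\eta$ at her success probability. Moreover:*

*(i) If $k$ is a convex function of $\sigma$ with slopes in $[0,\bar w]$, the score equals the public-reliability score.*

*(ii) If $\mathbb E[k\mid\sigma]$ is concave with slopes in $[0,\bar w]$, a single level of damages for all types is optimal.*

The optimal handicap is thus a convex regression of the public handicap on the probability of success. In case (i), guarantees do the work of certification. The role of curvature is similar to that in Riordan and Sappington (1988).

## 4 When exact optimality fails

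This section omits the effort constraint. Call $F$ *smoothly regular* if it has a finite mean, its density $f$ is positive and continuously differentiable on an open interval of full probability, and $\varphi=v-D/f$ satisfies $\inf\varphi'>0$.

A *test environment* for $F$ has two bidders. The first has value distribution $F$, two reliability types and two contracts. Against her alone, it is optimal to offer one contract at a posted price, with a common acceptance cutoff interior to the support. The second bidder has value $0$ or $m>0$ with equal probabilities, and $u_2=g_2=0$.

**Theorem 2.** *Let $F$ be smoothly regular. A dominant-strategy mechanism is optimal in every test environment for $F$ if and only if $F$ is a shifted exponential distribution.*

The failure applies to randomized dominant-strategy mechanisms that need only be individually rational at the interim stage. It therefore covers truthful second-score auctions with any scoring rule.

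To see the source of the failure, consider a slightly more attractive contract for one reliability type. Its net benefit to the seller depends on the hazard rate at the cutoff. Under dominant strategies, an offer made when the rival is weak is available to every higher value as well. A Bayesian mechanism can reserve the offer for bidders who give up winning against a strong rival. This moves two cutoffs in opposite directions, which can be profitable when their hazard rates differ.

## 5 Large auctions

Now let the $n$ bidders be symmetric, with primitives independent of $n$. Assumption 1 and exclusion are replaced by the following condition.

**Assumption 2.** *On some upper half-line, $F$ has a positive, continuously differentiable density, and $\mu=D/f$ satisfies $\mu'(v)/\min\{1,\mu(v)\}\to0$ as $v\to\infty$.*

The normal, lognormal, logistic, gamma, Weibull and Gumbel distributions qualify.

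Define $b_n$ by $nD(b_n)=1$, and let $\beta_n=1/\mu(b_n)$ be the hazard rate there. Let $R_n$ be the expected second-highest value. Using $W=u+g$ and $\beta=\beta_n$ in $J$, set

$$J_n(\psi)=\max\Big\{J(\zeta):\ \zeta\in\mathcal C_{\beta_n},\ \int y\,dK=1,\ \int d(\zeta(a),a)\,dK\ge\psi\Big\}.$$

Finally, let $V_n$ be the supremum of $\Pi$ over effort-inducing mechanisms.

**Theorem 3.** *Suppose that $A$ is finite and Assumption 2 holds. Suppose also that, for some $\epsilon_0>0$, the program defining $J_n(\psi+\epsilon_0)$ is feasible for all large $n$. Then*

$$V_n=R_n+J_n(\psi)+o(1).$$

*For large $n$, a second-score auction with a common menu and no minimum score induces effort and earns $V_n-o(1)$.*

Without a minimum score, the winner pays the list price plus the second-highest score. The error is additive, so the theorem identifies the bounded part of the payoff that contract design affects, even though $R_n$ diverges. In the program, $yK$ is the distribution of the winner's reliability. Moving it away from the population distribution $K$ costs $1/\beta_n$ times relative entropy.

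The conclusion can fail with bounded values. Omit the effort constraint, and take uniform values on $[0,1]$, one contract, and two equally likely types with $(u,g)=(1/2,0)$ and $(0,4)$. Under a common menu the second type wins with vanishing probability, so a second-score auction earns at most $3/2+o(1)$. Giving the object to a random bidder earns $2$. This is the force identified by Manelli and Vincent (1995).

## 6 Concluding remarks

Private reliability need not make the optimal auction complicated. With exponential tails and exclusion, the screening problem is settled by one concave program for each bidder, and a second-score auction handles competition. Other smoothly regular distributions admit environments in which exact optimality fails. Under the conditions of Theorem 3, the loss vanishes as bidders enter.

The results rely on an additive value that is independent of reliability. They also require execution to depend only on the winner's type and contract. They do not cover externalities from losers' private information or interactions among the private reliabilities of several winners.

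## Appendix A. Proofs

### A.1 Exact optimality

**Proof of Lemma 1.** Let $\omega_{aa'}=\max_c|u(c,a)-u(c,a')|$. Taking $\delta=-\omega_{aa'}$ in (3) gives

$$y(a')\le e^{\beta\omega_{aa'}}y(a).\tag{6}$$

So a nonzero element has positive continuous mass, and $h=\beta^{-1}\log y$ has oscillation at most $\omega$. Dividing (3) by $y(a')$ gives

$$e^{\beta(h(a)-h(a')-\delta)}-1+\beta\delta\ge\beta\,u_{aa'}(q(a')).$$

The left side is smallest at $\delta=h(a)-h(a')$, where the inequality is (2). This proves the bijection. The formula for $J$ is immediate.

Next we establish compactness. Take a sequence $\zeta_j\in\mathcal C_\beta$ with bounded masses. By (6) and the Arzelà–Ascoli theorem, along a subsequence $y_j\to y$ uniformly. Along a further subsequence, the measures $\zeta_j(a)(dc)K(da)$ converge weakly. The limit disintegrates as $\zeta(a)(dc)K(da)$, with masses $y$.

Integrate (3) in $a'$ against nonnegative continuous functions and pass to the limit. Using a countable dense set of pairs $(a,\delta)$ shows that, for almost every $a'$, (3) holds for all $(a,\delta)$. These $a'$ are dense. Taking weak limits, at every $a'$ there is a measure of mass $y(a')$ satisfying these inequalities. The correspondence of such measures has a closed graph, so a measurable selection repairs $\zeta$ on the null set. Hence the limit lies in $\mathcal C_\beta$. The objective is continuous under this convergence, jointly with $\lambda$.

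Now $J$ is positive at small multiples of any nonzero element. By (6), it is negative when $\max y$ is large, uniformly for bounded $\lambda$. Thus a solution exists and every solution is nonzero. Strict convexity of $y\log y$, continuity and full support make $y$ unique. Differentiating $J(x\zeta)$ at $x=1$ gives (4). ∎

The next lemma contains the averaging argument. Write $U_s(a)=U(s-h(a),a)$, and define $X_s$ likewise.

**Lemma 3.** *Under Assumption 1, let $(h,q)$ solve (P), and suppose that $s-h(a)>t$ for all $a$. Every schedule satisfies*

$$\mathbb E\big[(G-SX)\mathbf 1\{S\ge s\}\big]\le-\beta\kappa e^{-\beta s}\int y\pi\,U_s\,dK.\tag{7}$$

*Proof.* Given $a$, the event $S\ge s$ has probability $\kappa e^{-\beta s}y(a)$. Conditional on it, $S-s$ is exponential with rate $\beta$. Let $\bar z(a),\bar X(a),\bar U(a)$ be the corresponding conditional means. Integration by parts gives $\bar U=U_s+\bar X/\beta$.

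Apply (1) to two types with the same score, and average over that score:

$$\bar U(a)-\bar U(a')+\bar X(a')\big(h(a)-h(a')\big)\ge u_{aa'}(\bar z(a')).$$

For $\epsilon\in[0,1]$, add $\epsilon$ times this inequality to $1-\epsilon\bar X(a')$ times (2). The result says that

$$h_\epsilon=h+\epsilon\bar U,\qquad q_\epsilon=(1-\epsilon\bar X)q+\epsilon\bar z$$

is a posted menu. The right derivative of its objective at $\epsilon=0$ is nonpositive:

$$\int y\,\big[\beta\pi\bar U+W(\bar z,a)-\bar X\,W(q,a)-\bar U\big]dK\le0.$$

Since $\beta\pi\bar U-\bar XW(q,a)=\beta\pi U_s-h\bar X$, this becomes

$$\int y\,\big[W(\bar z,a)-h\bar X-\bar U\big]dK\le-\beta\int y\pi U_s\,dK.$$

The bracket on the left is the conditional mean of $G-SX$. Multiplying by $\kappa e^{-\beta s}$ gives (7). ∎

**Proof of Lemma 2.** Let $(h,q)$ solve (P). The function $W(c,a)-h(a)$ has oscillation at most $\rho$. By (4), $1/\beta$ is an average of its values. Hence

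$$|W(c,a)-h(a)-1/\beta|\le\rho,\qquad h\le\max W-1/\beta+\rho.$$

Set $s=-(1/\beta+\rho+2\beta\rho^2)$. The hypothesis gives $s-h>t$, so Lemma 3 applies.

Take any schedule. Types with $S<s$ have $G\le(S+1/\beta+\rho)X\le0$. Applying (1) at score $s$ gives $0\le U_s-\inf U_s\le2\rho X_s$. Since $\pi\ge-\rho$, $\int y\pi\,dK>0$ and $\inf U_s\ge0$, the right side of (7) is at most

$$2\beta\rho^2\,\kappa e^{-\beta s}\int yX_s\,dK.$$

Monotonicity of $X$ gives

$$\mathbb E\big[SX\mathbf 1\{s\le S<0\}\big]\le\kappa\int yX_s\,dK\int_s^0x\beta e^{-\beta x}dx\le(s+1/\beta)\,\kappa e^{-\beta s}\int yX_s\,dK.$$

These two bounds sum to at most zero. Therefore

$$\mathbb E\,G\le\mathbb E\max\{S,0\}=\frac\kappa\beta\int y\,dK.$$

By (4), posting $(h,q)$ attains this bound. Its cutoffs $-h(a)$ are bounded away from $t$, so exclusion holds. The hypothesis is a strict inequality and therefore persists at nearby $\lambda$. ∎

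**Proof of Proposition 1.** *Step 1: the menu is optimal against one bidder.* Take an optimal schedule with $U(t',\cdot)=0$, so that $X$ and $U$ vanish below $t'$. Define $\zeta^0(a)=\int z(v,a)\beta e^{-\beta v}dv$, with mass $y^0(a)\le e^{-\beta t'}$. Integration by parts gives

$$\int U(v-\delta,a)\,\beta e^{-\beta v}dv=e^{-\beta\delta}y^0(a)/\beta.$$

Integrate the constraint that $(v-\delta,a)$ does not report $(v,a')$ against $\beta e^{-\beta v}$. This yields (3), so $\zeta^0\in\mathcal C_\beta$.

For given $y^0(a)$, the integral $\int(v-1/\beta)X\beta e^{-\beta v}dv$ is largest when $X$ is a cutoff rule. It then equals $-\beta^{-1}y^0\log y^0$. The optimal payoff is therefore at most $\kappa J(\zeta^0)$. That payoff is positive, because a high posted price is profitable, so $\zeta^0\ne0$.

Any posted menu whose cutoffs exceed $t$ earns $\kappa J$. This applies to $\zeta^0$, which is therefore optimal. For any $\zeta\in\mathcal C_\beta$, it also applies to $(1-\epsilon)\zeta^0+\epsilon\zeta$ when $\epsilon$ is small. Concavity now implies that $\zeta^0$ solves (P). By Lemma 1, $-h\ge t'$, and posting $(h,q)$ is optimal among all schedules.

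*Step 2: the inequality.* Take any schedule $(z,U)$. Offer the bidder a choice between the posted menu and this schedule run with probability $\epsilon<1$. She takes the menu when $S\ge\epsilon U$. By Step 1, the change in the seller's payoff satisfies

$$\epsilon\,\mathbb E\big[G\mathbf 1\{S<\epsilon U\}\big]-\mathbb E\big[\pi\mathbf 1\{0\le S<\epsilon U\}\big]\le0.$$

Given $a$, the event $S<\epsilon U$ is $S<s_\epsilon(a)$, where $\epsilon U_0\le s_\epsilon\le\epsilon U_0/(1-\epsilon)$. Divide by $\epsilon$ and use dominated convergence:

$$\mathbb E\big[G\mathbf 1\{S<0\}\big]\le\beta\kappa\int y\pi U_0\,dK.$$

Adding (7) at $s=0$ proves (5).

*Step 3: equality.* By (4), the menu with surcharge $M$ earns

$$\kappa e^{-\beta M}\int y(\pi+M)\,dK=\kappa e^{-\beta M}(M+1/\beta)\int y\,dK=\mathbb E\big[S\mathbf 1\{S\ge M\}\big].\qquad∎$$

**Proof of Theorem 1.** Fix $\lambda\ge0$ near $\lambda^*$, and choose a solution of (P) for each bidder. Summing (5) shows that every mechanism satisfies

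$$\Pi+\lambda I\le\mathbb E\max\{0,S_1,\dots,S_n\}.$$

In the second-score auction, given her rivals' types, bidder $i$ faces her menu with surcharge $M_i\ge0$. The auction therefore attains the bound, which must equal $\Phi(\lambda)$. Its execution incentive is

$$I=\sum_i\kappa_i\,\mathbb E\big[e^{-\beta_iM_i}\big]\int d_i(\zeta_i(a),a)\,dK_i.\tag{8}$$

The definitions of $\Phi$ and $\lambda^*$ give

$$(\lambda-\lambda^*)I\ge\Phi(\lambda)-\Phi(\lambda^*)\ge(\lambda-\lambda^*)\psi.$$

Let $\lambda\downarrow\lambda^*$. By the compactness shown in Lemma 1, a subsequence of solutions converges to solutions at $\lambda^*$, with each $h_i$ converging uniformly. Expression (8) converges, so the limiting auction has $I\ge\psi$.

If $\lambda^*>0$, letting $\lambda\uparrow\lambda^*$ also gives solutions with $I\le\psi$. Both profiles have the same $h_i$, and (8) is linear in the $\zeta_i$ when these functions are fixed. Some convex combination thus solves the programs and has $I=\psi$.

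In either case, the resulting auction induces effort and satisfies $\lambda^*(I-\psi)=0$. It earns $\Phi(\lambda^*)-\lambda^*\psi$, which bounds the payoff of every effort-inducing mechanism. ∎

**Proof of Corollary 1.** If $w(a)$ denotes expected damages, (2) reads $h(a)\ge h(a')+w(a')(\sigma(a)-\sigma(a'))$. This says that $h$ is a convex function of $\sigma$ with subgradients $w\in[0,\bar w]$. The bonus does not enter (2), and optimizing it gives $W(q(a),a)=k(a)$. Setting $\eta(\sigma)=h+1/\beta$ turns $J$ into the stated objective, up to a positive factor. Its pointwise maximizer is $\eta=k$, which proves (i).

For (ii), write $\bar k(\sigma)=\mathbb E[k\mid\sigma]$, and let $\eta$ be the best feasible affine function. The first-order condition for the intercept is $\mathbb E[e^{\beta\eta}(\bar k-\eta)]=0$. The derivative in the slope is proportional to $\mathbb E[e^{\beta\eta}(\bar k-\eta)\sigma]$. By monotonicity of $\bar k-\eta$, this is nonnegative if the slope is $0$ and nonpositive if it is $\bar w$. It therefore vanishes at the optimum, including at an endpoint.

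The concave function $\bar k-\eta$ is nonnegative on an interval and negative outside it. From any Lipschitz convex function $\phi$, subtract its chord over that interval, or a supporting line if the interval is a point. The difference is nonpositive on the interval and nonnegative outside. Hence $\mathbb E[e^{\beta\eta}(\bar k-\eta)\phi]\le0$.

For any feasible $\tilde\eta$, take $\phi=e^{\beta(\tilde\eta-\eta)}-1$. The resulting inequality is the first-order condition for the objective as a concave function of $e^{\beta\eta}$. So $\eta$ is optimal. ∎

### A.2 The converse

**Proof of Theorem 2.** Suppose that $F$ is shifted exponential. Exclusion holds in every test environment, so (5) and bidder 2's participation constraint give $\Pi\le\mathbb E\max\{S_1,v_2\}$. Offer bidder 1 her menu with a surcharge equal to bidder 2's report. If she declines and the report is $m$, sell to bidder 2 at price $m$. This dominant-strategy mechanism attains the bound.

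Otherwise the hazard rate differs at two interior points $r_0<r_1$. Define

$$\ell=f(r_0)/D(r_0),\qquad N=f-\ell D,\qquad m=\varphi(r_1)-\varphi(r_0).$$

Then $N(r_0)=0\ne N(r_1)$. Choose $\gamma$ with $\gamma N(r_1)<0$ and $|\gamma|$ small, and let $\gamma^\pm=\max\{\pm\gamma,0\}$.

Bidder 1 has equally likely types $H,L$ and contracts $c\in\{0,1\}$. Set $u(c,H)=c$ and $u(c,L)=0$. Define $g=W-u$ by

$$W(c,H)=-\varphi(r_0)+\gamma-\gamma^+\ell c,\qquad W(c,L)=-\varphi(r_0)-\gamma+\gamma^-\ell c.$$

The *benchmark* offers her contract $0$ at price $r_0$ if $v_2=0$, and at price $r_1$ if $v_2=m$. In the latter case, bidder 2 buys at price $m$ if bidder 1 declines.

*Step 1: no dominant-strategy mechanism beats the benchmark.* Bidder 2's participation constraint implies $\Pi\le\mathbb Ev_2+\mathbb E[G-v_2X]$, where $G$ and $X$ now refer to bidder 1's outcome conditional on $v_2$.

Fix $v_2$, and let $r$ be the benchmark price, so that $\varphi(r)=\varphi(r_0)+v_2$. The conditional outcome satisfies (1). Let $Q_a(v)$ be the probability of winning with contract $1$, and put $Z=U_H-U_L$. Comparing types with the same value gives

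$$0\le Q_L\le Z\le Q_H\le X_H.$$

The contract terms therefore satisfy $-\gamma^+\ell Q_H+\gamma^-\ell Q_L\le-\gamma\ell Z$. Define

$$\theta=\sum_a|X_a-\mathbf 1\{v\ge r\}|,\qquad\Lambda=\int|\varphi-\varphi(r)|\,\theta f\,dv.$$

Almost everywhere, $|Z'|=|X_H-X_L|\le\theta$. Let underlines denote limits at the bottom of the support. They are finite by monotonicity of $U_a$ and interim participation. Using $\mathbb E\,U_a=\underline U_a+\int X_aD\,dv$ gives

$$2\,\mathbb E[G-v_2X\mid v_2]\le2\int_{v\ge r}(\varphi-\varphi(r))f\,dv-\Lambda-2\underline U_L-(1+\gamma\ell)\underline Z+\gamma\int Z'N\,dv.\tag{9}$$

Fix interior points $x_0<r_0$ and $x_1>r_1$. Since $\gamma N(r)\le0$ and $Z(x_1)\ge0$,

$$\gamma\int Z'N\,dv\le\gamma\int Z'\big(N-N(r)\mathbf 1_{[x_0,x_1]}\big)dv-\gamma N(r)Z(x_0).$$

There is a constant $\Gamma$, independent of $\gamma$ and the mechanism, such that

$$\big|N-N(r)\mathbf 1_{[x_0,x_1]}\big|\le\Gamma|\varphi-\varphi(r)|f,\qquad |N(r)|\,Z(x_0)\le\Gamma\Lambda.$$

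On $[x_0,x_1]$, the first bound holds because $N$ is Lipschitz, $f$ is bounded away from zero and $\inf\varphi'>0$. Outside it, use $|N|/f\le1+\ell(v-\varphi(v))$ and $\inf\varphi'>0$. The second bound holds because $Z(x_0)\le X_H(x_0)\le\theta$ on $[x_0,r)$.

So the last term of (9) is at most $2\Gamma|\gamma|\Lambda$. For small $|\gamma|$,

$$\mathbb E[G-v_2X\mid v_2]\le\int_{v\ge r}(\varphi-\varphi(r))f\,dv-\underline U_L.$$

The integral is the benchmark's payoff net of $v_2$, and $\underline U_L$ has nonnegative mean over $v_2$. This proves the claim. The case $v_2=0$ also shows that price $r_0$ is optimal against bidder 1 alone, so this is a test environment.

*Step 2: a Bayesian mechanism does better.* Before learning $v_2$, bidder 1 abstains or chooses one of two options.

- The *weak* option wins only when $v_2=0$. Its price is $r_0$, and it carries contract $1$ with probability $\epsilon$.
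- The *strong* option always wins, with contract $0$ at the benchmark price.

Bidder 2 is treated as before and reports truthfully. Type $L$ takes the weak option on $[r_0,r_1)$, and type $H$ on $[r_0-\epsilon,r_1+\epsilon)$. Higher values take the strong option. At $\epsilon=0$ this is the benchmark.

The payoff changes through the two moving cutoffs and through the contract of those who stay with the weak option. Four times its derivative at zero is

$$\big[D(r_0)+\gamma f(r_0)\big]-\big[D(r_1)+\gamma f(r_1)\big]-(1+\gamma\ell)\big[D(r_0)-D(r_1)\big]=-\gamma N(r_1)>0.\qquad∎$$

### A.3 Large auctions

Write $\mu_n=1/\beta_n$, and let subscripts $(1),(2),\dots$ denote decreasing order statistics. Since $\mu'\to0$, the following standard facts apply (Resnick, 1987).

- As $v\to\infty$, $D(v+s\mu(v))/D(v)\to e^{-s}$ and $\int_v^\infty D\sim\mu(v)D(v)$.
- The top points of $\{(v_j-b_n)/\mu_n\}$ converge in law to those of a Poisson process with intensity $e^{-s}ds$. The top gap of that process has mean one.

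Because $\mathbb E|v|<\infty$, the normalized maxima are uniformly integrable (Pickands, 1968). The same holds for $v_{(2)}$, which lies between $v_{(1)}$ and the smaller of two half-sample maxima. In particular, $R_n=b_n+O(\mu_n)$.

**Proof of Theorem 3.** It suffices to argue along subsequences on which $\mu_n$ has a limit in $[0,\infty]$ and the finitely many masses below converge.

*Step 1: the payoff of a second-score auction.* Take any $\zeta_n\in\mathcal C_{\beta_n}$ with $\int y_n\,dK=1$ and $y_n\to y$. The normalization and (6) give $|h_n|\le\omega$. For each $a$ and $s$,

$$n\Pr(a_j=a,\ S_j>b_n+s\mu_n)\to K(a)y(a)e^{-s}.$$

The normalized scores thus have the same Poisson limit as the values, with independent marks drawn from $yK$. The winner's reliability converges in law to $yK$. Hence the auction has

$$\Pi=\mathbb ES_{(2)}+J(\zeta_n)+o(1),\qquad I=\int d(\zeta_n(a),a)\,dK+o(1).$$

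If $\mu_n$ is bounded, then $|S_{(j)}-v_{(j)}|\le\omega$ and uniform integrability give

$$\mathbb ES_{(2)}=R_n+o(1),\qquad\mathbb E\max\{S_{(1)},0\}=R_n+\mu_n+o(1).\tag{10}$$

If $\mu_n\to\infty$, the normalization gives $y_n\to1$ and $\int h_n\,dK\to0$. The gaps among the top three values diverge in probability. Therefore $\mathbb ES_{(2)}=R_n+\int h_n\,dK+o(1)=R_n+o(1)$ in this case too.

Since the sequence was arbitrary, these errors are uniform over normalized menus. The functions $J_n$ are concave and uniformly bounded on $(-\infty,\psi+\epsilon_0]$, so they are uniformly Lipschitz near $\psi$. Choose menus attaining $J_n(\psi+\epsilon_n)$, with $\epsilon_n\to0$ slowly enough. They induce effort and earn $R_n+J_n(\psi)+o(1)$. It remains to prove the matching upper bound.

*Step 2: localizing an arbitrary mechanism.* Take effort-inducing mechanisms with $\Pi_n\ge V_n-1/n\ge R_n-O(1)$. Let $(z,U)$ be the sum of the bidders' schedules. It satisfies (1), $X\le n$ and $\mathbb EX\le1$.

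Put $\nu_n=\max\{1,\mu_n\}$, which is $o(b_n)$. We have $\Pi_n=\mathbb E[vX-U]+O(1)$ and $\mathbb E[(v-b_n)^+X]\le n\int_{b_n}^\infty D=O(\mu_n)$. It follows that

$$b_n(1-\mathbb EX)+\mathbb E[(b_n-v)^+X]+\mathbb EU=O(\nu_n).\tag{11}$$

In particular, $\mathbb EX\to1$.

By Assumption 2, we can choose $T_n\to\infty$ so slowly that $T_n\nu_n=o(b_n)$ and $\mu(v)/\mu_n\to1$ uniformly on $|v-b_n|\le4T_n\nu_n$. For this, use $\mu'\to0$ when $\mu_n\ge1$ and $\mu'/\mu\to0$ otherwise. Then, uniformly for bounded $s$ and $|v-b_n|\le3T_n\nu_n$,

$$\frac{f(v+s\mu_n)}{f(v)}\to e^{-s},\qquad\frac{D(v+s\mu_n)}{\mu_nf(v)}\to e^{-s}.\tag{12}$$

The interval $[b_n-2T_n\nu_n,\ b_n-T_n\nu_n]$ contains $\lfloor\sqrt{T_n}\,\nu_n/\mu_n\rfloor$ disjoint blocks of length $\sqrt{T_n}\,\mu_n$. By (11), one of them contributes $o(\mu_n)$ to $\mathbb EU$. Let $t_n$ be its left endpoint. Monotonicity of $U$, finiteness of $A$ and (12) give

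$$U(t_n+s\mu_n,a)\,D(t_n)=o(\mu_n)\quad\text{for each fixed }s.\tag{13}$$

Define $\hat\zeta_n(a)=\int z(v,a)\,dF(v)$, with mass $\hat y_n(a)\le1/K(a)$, and

$$\xi_a(\delta)=\int_{t_n}^\infty z(v-\delta,a)\,dF(v),\qquad\Psi_a(\delta)=\int_{t_n}^\infty U(v-\delta,a)\,dF(v).$$

Uniformly for bounded $s$, with measures compared in total variation,

$$\xi_a(s\mu_n)=e^{-s}\hat\zeta_n(a)+o(1),\qquad\Psi_a(s\mu_n)/\mu_n=e^{-s}\hat y_n(a)+o(1).\tag{14}$$

To verify this, change variables in $\xi_a$ and write

$$\Psi_a(\delta)=U(t_n-\delta,a)D(t_n)+\int_{t_n-\delta}^\infty X(v,a)D(v+\delta)\,dv.$$

The boundary term is negligible by (13). Up to $b_n+T_n\nu_n$, apply (12). Above that point, $X\le n$ and the tail estimates bound the two integrals by $o(1)$ and $o(\mu_n)$. Finally, (11) shows that values below $t_n-s\mu_n$ contribute $O(1/T_n)$ to $\hat y_n$.

*Step 3: constructing a menu by equalizing rents.* Some report wins with positive probability, so (1) implies $U(v,a)\to\infty$ as $v\to\infty$. Thus $\xi_a$ always has positive mass. Also, $\Psi_a$ is continuous, nonincreasing, and unbounded as $\delta\to-\infty$. By (14), for large $n$ we can choose $h_n(a)$ with

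$$\Psi_a(h_n(a))=\mu_n.$$

Let $q_n(a)$ be $\xi_a(h_n(a))$ divided by its mass.

Apply (1) to type $(v-h_n(a),a)$ and report $(v-h_n(a'),a')$, and integrate against $F$ over $v\ge t_n$. The utility terms cancel, because both equal $\mu_n$. Dividing by the mass of $\xi_{a'}(h_n(a'))$ leaves exactly (2). So $(h_n,q_n)$ is a posted menu.

If $\hat y_n(a)\to y(a)>0$, then (14) gives $\beta_nh_n(a)\to\log y(a)$. If $y(a)=0$, it gives $\beta_nh_n(a)\to-\infty$. In both cases

$$\zeta_n:=e^{\beta_nh_n}q_n=\hat\zeta_n+o(1).$$

Since $\mathbb EX\to1$, we can add a constant to $h_n$ so that $\int y_n\,dK=1$, while preserving this approximation. Then $|h_n|\le\omega$ and $\int d(\zeta_n(a),a)\,dK\ge\psi-o(1)$.

*Step 4: the upper bound.* Suppose that $\mu_n$ is bounded. By (14) at $s=0$, $\mathbb EU\ge\mu_n-o(1)$. Feasibility gives $\mathbb E[(v+h_n(a))X]\le\mathbb E\max\{S_{(1)},0\}$. Using (10),

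$$\Pi_n\le(R_n+\mu_n)-\int h_ny_n\,dK+\int W(\zeta_n(a),a)\,dK-\mu_n+o(1)=R_n+J(\zeta_n)+o(1).$$

Suppose instead that $\mu_n\to\infty$. The virtual value $\varphi=v-\mu$ is increasing above some $r>0$ and diverges. Let $\tilde\varphi$ equal $r$ below $r$, and $\max\{r,\varphi\}$ from $r$ onward. Using $U\ge0$ and integrating by parts above $r$ gives $\mathbb E[vX-U]\le\mathbb E\tilde\varphi(v_{(1)})$.

The latter differs by $o(1)$ from $\mathbb E[\varphi(v_{(1)})\mathbf 1\{v_{(1)}\ge r\}]$. This is the revenue of a second-price auction with the fixed reserve $r$, which is $R_n+o(1)$. By Step 1, $\int h_ny_n\,dK\to0$. So again $\Pi_n\le R_n+J(\zeta_n)+o(1)$.

In both cases, $J(\zeta_n)\le J_n(\psi-o(1))=J_n(\psi)+o(1)$. Together with Step 1, this proves the theorem. ∎
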